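# THE CUBE OF ONE GRADIENT: NEAR-TIGHT WORST-CASE COMMUNICATION FOR SMOOTH CONVEX–CONCAVE VERTICAL LEARNING WITH FEW CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated learning, a gradient can often be computed with far fewer bits than it takes to send the model. Suppose that a deterministic $C$-bit protocol gives every party its block of the gradient to inverse-polynomial accuracy. We ask how many bits are needed to train. For smooth convex–concave objectives, a fixed number of clients, and unrestricted local computation, the worst-case answer is $C^3$ up to logarithmic factors.

With $K$ clients, we give a deterministic method that sends $\widetilde O(K^2C^3)$ bits. Apart from $C$, this bound is independent of the dimension and only polylogarithmic in the condition number and inverse accuracy. Conversely, we construct one-client strongly convex–strongly concave problems, of exponential dimension and polynomial condition number, on which an exact gradient costs $C$ bits but every randomized training protocol needs $\Omega(C^3/\log^2C)$ bits. The upper bound extends to nonconvex–strongly concave problems with an additional factor $1+L\Delta/\epsilon$.

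## 1 INTRODUCTION

In vertical federated learning (VFL), each client sees its own features and trains its own block of a joint model. Fairness constraints and adversarial training lead to problems

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y), \tag{1}$$

in which both the variables and the data defining $F$ are divided among the parties.

**Two settings.** Anonymous (2027) distinguishes the *global-y* setting, where the server owns the maximizer, from the *local-y* setting, where the clients own its blocks. For strongly convex–strongly concave problems with condition number $\kappa$, that paper obtains $\widetilde O(\kappa^2\omega^{-2})$ rounds in both settings, using local steps and $\omega$-contractive compression.

**From rounds to bits.** That work leaves total traffic unresolved. Its theory transmits compressed parameter blocks, and it notes that the resulting bounds do not establish a saving in bytes. Its experiments transmit only representations and their derivatives. The natural unit of cost in VFL is one such forward and backward exchange, whose length need not grow with the number of parameters. This raises the question: *If one gradient costs $C$ bits, what does a saddle point cost under the best possible local computation and compression?*

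One might expect the answer $C^2$. With $d$ shared variables, a gradient costs $\widetilde O(d)$ bits and cutting planes cost $\widetilde O(d^2)$. Also, an exchange run at the solution is a short certificate, and for total Boolean functions, certificates for both answers yield protocols of quadratic length (Aho et al., 1983).

**Our approach and contributions.** We show that the correct exponent is three.

- **A cubic upper bound.** Each party optimizes over the points at which it would have sent the same messages. There are at most $2^C$ such sets, and this count takes the place of the dimension. For smooth convex–concave problems with a sufficiently accurate deterministic exchange, $\widetilde O(K^2C^3)$ bits suffice.
- **A cubic lower bound.** We build a smooth convex function whose minimization requires $n$ successive searches, each among $n$ options. The data that make a search hard drop out of the gradient once that search is solved. A gradient then costs $O(n\log n)$ bits, while training costs as much as $\Omega(n^2)$ gradients. The bound applies to arbitrary randomized protocols and to either placement of $y$.

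Table 1: Summary of results

| Result | Setting | Communication |
|---|---|---|
| Anonymous (2027) | SC–SC | $\widetilde O(\kappa^2\omega^{-2})$ rounds of compressed blocks |
| Theorem 1 | SC–SC, C–C | $\widetilde O(K^2C^3)$ bits |
| Theorem 1 | NC–SC | $\widetilde O(K^2C^3(1+L\Delta/\epsilon))$ bits |
| Theorem 2 | SC–SC, C–C; $K=1$ | $\Omega(C^3/\log^2C)$ bits |

Note: The classes and parameters are defined in Section 3. Our bounds count communication only. The local computation in Theorem 1 may be exponential.

## 2 RELATED WORK

**Block methods and compression in VFL.** Local updates, error feedback and saddle reformulations are studied by Liu et al. (2022), Valdeira et al. (2025) and Beznosikov et al. (2026). Luo et al. (2026) determine the optimal number of rounds for two-block saddle problems among gradient-span methods. Chen et al. (2016) prove round lower bounds for restricted algorithm classes on partitioned features. These rates are polynomial in the conditioning or the inverse accuracy.

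**Bit complexity of optimization.** Work following Tsitsiklis & Luo (1987) measures cost by the number of variables. Vempala et al. (2020) prove bounds quadratic in the dimension for linear systems. Closest to our upper bound is that of Ghadiri et al. (2024), who minimize a sum of convex functions, each depending on $d_i$ coordinates, with $\widetilde O(\sum_id_i^2)$ blackboard bits. We allow an arbitrary nonlinear, interactive interface between the parties, and assume convexity–concavity only of the assembled objective.

**Techniques.** The upper bound combines reweighting with small hitting sets (Clarkson, 1995; Brönnimann & Goodrich, 1995), simplicial decomposition (Lawphongpanich & Hearn, 1984), and the center-of-gravity method. The hard function uses staggered maxima (Nemirovski, 1994) and the smoothing of Nesterov (2005). To pass from queries to bits, we adapt the lifting proof of Göös et al. (2017) to table entries that are long strings. Their theorem and that of Chattopadhyay et al. (2019) are stated for one-bit entries, so we give the full argument.

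## 3 MINIMAX VFL FROM A GRADIENT EXCHANGE

**Problem classes.** The server is party $0$, the clients are parties $1,\dots,K$, and $P=K+1$. Party $i$ holds private data and owns a block $z_i=(x_i,y_i)$, either component of which may be absent. It knows a finite-dimensional closed convex set $\mathcal Z_i=\mathcal X_i\times\mathcal Y_i$ and a starting point $z_i^0\in\mathcal Z_i$. This covers both placements of $y$.

The data of all parties together determine $F$. Messages travel between the server and the clients, local computation is free, and each party outputs its own block. Write $\mathcal Z=\prod_i\mathcal Z_i$ and $\mathcal T=(\nabla_xF,-\nabla_yF)$.

**Assumption 1 (Regularity conditions).** The gradient of $F$ is $L$-Lipschitz on $\mathcal Z$, and one of the following holds, where $0<\mu\le L$ and $\kappa=L/\mu$.

1. **SC–SC:** $F$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
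2. **C–C:** $F$ is convex in $x$ and concave in $y$, and $\mathcal Z$ is bounded.
3. **NC–SC:** $x$ is unconstrained, $F$ is $\mu$-strongly concave in $y$, and $\Phi(x)=\max_yF(x,y)$ satisfies $\Phi(x^0)-\inf\Phi\le\Delta$ for a given $\Delta>0$.

**Convergence criteria.** Let $\epsilon\in(0,1]$. In the first two classes we seek

$$\operatorname{Gap}(x,y):=\max_{y'}F(x,y')-\min_{x'}F(x',y)\le\epsilon .$$

In NC–SC we seek $\|\nabla\Phi(x)\|^2\le\epsilon$. The parameters $L,\mu,\Delta,\epsilon$ are public. So is a number $\Gamma$ that bounds $P$, $L$, $\|\nabla F(z^0)\|$ and $1/\epsilon$, together with whichever of $1/\mu$, $\operatorname{diam}\mathcal Z$ and $\Delta$ the class involves. Let $\mathcal Z(R)$ be the set of feasible $z$ with $\|z_i-z_i^0\|\le R$ for all $i$.

**Assumption 2 (Gradient exchange).** There is a deterministic protocol with a fixed speaking schedule in which party $i$ starts from its data and $z_i$, and outputs a vector $g_i$. It sends $c_i\ge1$ bits over the link of client $i$, counting both directions. Its cost is $C=\sum_{i=1}^Kc_i$.

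We call the exchange *$\delta$-accurate on a set* if $\|g-\mathcal T(z)\|\le\delta$ for every $z$ in that set.

**Cells and candidates.** A party's *view* is the string of bits that it sends and receives. With $c_0=C$, party $i$ has at most $2^{c_i}$ views, and $\sum_{i=0}^Kc_i=2C$.

The *cell* $R_i(\tau)$ consists of all $v\in\mathcal Z_i$ such that party $i$, holding $v$ and receiving the incoming bits of $\tau$, would send the outgoing bits of $\tau$. Let $g_i(v,\tau)$ be its output in that case. We discard views with empty cells and define

$$r_i(v,\tau)=\max_{w\in\mathcal Z_i}\langle g_i(v,\tau),v-w\rangle\ge0 .$$

Here $\mathcal Z_i$ is taken to be compact; Appendix A.4 reduces to this case.

For each view, the party fixes a *candidate* $w_i(\tau)\in R_i(\tau)$ that minimizes $r_i(\cdot,\tau)$ over the cell to within $\delta/P$. Let $W_i$ be its set of candidates. For a tolerance $\eta>0$, put

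$$V_i(\tau)=\{w\in W_i:\ \langle g_i(v,\tau),w-v\rangle<-\eta\ \text{ for all }v\in R_i(\tau)\}. \tag{2}$$

These are the candidates that give a descent direction from every point of the cell. All of these objects are available to party $i$ without communication.

**Algorithm 1** FedCell

> **Require:** tolerances $\rho,\eta$. Give every candidate weight one, and repeat:
>
> 1. Each party chooses a list $S_i$ of $2Pc_i$ candidates that meets every set $V_i(\tau)$ carrying more than a $1/(2P)$ fraction of its total weight.
> 2. The parties find $z\in\prod_i\operatorname{conv}S_i$, with views $(\tau_i)$, such that $\langle g_i(z_i,\tau_i),w-z_i\rangle\ge-\eta$ for all $i$ and all $w\in S_i$.
> 3. If $r_i(w_i(\tau_i),\tau_i)\le\rho$ for all $i$, each party outputs $w_i(\tau_i)$.
> 4. Otherwise, each party doubles the weights of the candidates in $V_i(\tau_i)$.

**Theorem 1 (Communication complexity).** *There is a universal constant $a_0$ with the following property. Suppose that Assumptions 1 and 2 hold and that the exchange is $\Gamma^{-a_0}$-accurate on $\mathcal Z(\Gamma^{a_0})$.*

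(i) ***SC–SC and C–C.*** *A deterministic protocol attains $\operatorname{Gap}\le\epsilon$ with $O(K^2C^3\log^2(C\Gamma))$ bits.*

(ii) ***NC–SC.*** *A deterministic protocol attains $\|\nabla\Phi(x)\|^2\le\epsilon$ with $O\big((1+L\Delta/\epsilon)K^2C^3\log^2(C\Gamma)\big)$ bits.*

**Corollary 1 (Split models).** *Let*

$$F(z)=G(z_0,h_1(z_1),\dots,h_K(z_K))+\sum_{i=1}^Kf_i(z_i)$$

*satisfy Assumption 1. The server knows $G$, and client $i$ knows the differentiable maps $h_i$ and $f_i$. Let $p$ be the total output dimension of the $h_i$, counted over all training samples. Suppose that $\nabla G$ is $H$-Lipschitz for a public $H\ge2$, and that $\|h_i\|$, $\|Dh_i\|$ and $\|\nabla G\|$ are at most $H$ when $z\in\mathcal Z(\Gamma^{a_0})$. Then Theorem 1 holds with $C=O(p\log(pH\Gamma))$.*

**Remark 1 (Local updates and private labels).** Remark 4 of Anonymous (2027) observes that a backward message computed from private labels generally becomes invalid when the client moves. It remains valid as long as the client stays in its cell. Algorithm 1 reuses messages only in this way, so the clients need not know the labels.

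**Remark 2 (Smoothness cannot be dropped).** Let one client hold $A\subseteq[n]$ with $|A|\ge2$, and let the server hold $B\subseteq[n]$, where $|A\cap B|\le1$. On $\{x\in\mathbb R_{\ge0}^A:\sum_jx_j\le1\}$, consider

$$f(x)=n\max_{j\in A\setminus B}x_j-\sum_{j\in A}x_j .$$

The client learns the value and a subgradient by asking whether the index of its largest coordinate lies in $B$. This takes $O(\log n)$ bits. The minimum is $0$ if the sets are disjoint and $-1$ otherwise. Minimizing to accuracy $1/2$ therefore decides unique disjointness, which requires $\Omega(n)$ bits (Razborov, 1992).

## 4 A CUBIC LOWER BOUND FOR ALL PROTOCOLS

**A hidden path.** Fix a large integer $n$, and set $\alpha=n^{-4}$ and $\gamma=n^{-17}$. The words over $[n]$ of length at most $n$ form a tree. Let $\mathcal Y$ be its set of unit flows:

$$\mathcal Y=\Big\{y\ge0:\ y_\emptyset=1,\ \ y_v=\sum_{j\in[n]}y_{vj}\ \text{ for }|v|<n\Big\}.$$

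An instance is specified by a leaf $b\in[n]^n$ and *offsets* $o_{k,j}\in[n^8]$ for $k,j\in[n]$. Write $y_{k,j}$ for the flow at the node $b_1\cdots b_{k-1}j$. For each level $k$ and each wrong child $j\ne b_k$, define two affine *pieces*:

$$\begin{aligned}\phi_{k,j}(y)&=y_{k,j}-k\alpha+\gamma\,o_{k,j},\\ \psi_{k,j}(y)&=y_{k,j}-k\alpha+\alpha\,(y_{k,b_k}-y_{k,j}-\alpha/4).\end{aligned}$$

With $\lambda$ ranging over probability vectors on the pieces $\ell$, put

$$f(y)=\max_\lambda\Big\{\sum_\ell\lambda_\ell\,\ell(y)-\frac\gamma2\|\lambda\|^2\Big\},\qquad F(x,y)=\frac{x^2}2-f(y)-\frac{\alpha}{2}\|y\|^2. \tag{3}$$

Here $x\in\mathbb R$ belongs to the client.

Roughly, $f$ is the largest flow on a branch that leaves the hidden path. Random offsets make ties among the $\phi$ pieces hard to arrange, so a gradient rules out few new children. Once the correct child leads at some level, the $\psi$ pieces take over there, and they contain no offsets. As a result, each gradient depends on the offsets of only one level.

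**Dividing the data.** Appendix A.5 builds a table $t=(t_a)$ whose addresses and entries have $s=\lceil20n\log_2n\rceil$ bits. For every $y$, a single entry determines $f(y)$ and $\nabla f(y)$.

Let $M=2^{24s}$. For each address $a$, the owner of $y$ holds a pointer $\iota_a\in[M]$, and the other party holds an array $\sigma_a:[M]\to\{0,1\}^s$. We say that these data *encode* $t$ if

$$\sigma_a(\iota_a)=t_a\quad\text{for all }a. \tag{4}$$

The hard family consists of all encodings of all instances.

**Theorem 2 (Cubic lower bound).** *For all sufficiently large $n$, and whether the server or the single client owns $y$, this family has the following properties.*

(i) *Every problem is SC–SC with $L=3n^{19}$ and $\mu=n^{-4}$, and $\|\nabla F(0,y)\|\le2$ for all $y\in\mathcal Y$.*

(ii) *There is an exact gradient exchange consisting of one message and one reply, with $C=26s$.*

(iii) *Every public-coin protocol that attains $\operatorname{Gap}\le n^{-3}$ with probability at least $2/3$ on each problem sends $\Omega(n^2s)=\Omega(C^3/\log^2C)$ bits in the worst case.*

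**Remark 3 (Tightness).** On this family $\Gamma=C^{O(1)}$, so Theorem 1 gives $O(C^3\log^2C)$ bits. Restricting $x$ to $[-1,1]$ gives the same lower bound in C–C, and adding idle clients gives it for every fixed $K$. It covers any combination of local steps, compressors and error feedback, as well as protocols that never call the exchange.

## 5 CONCLUSION

For smooth convex–concave vertical problems with a fixed number of clients and free local computation, training costs the cube of one accurate deterministic gradient exchange, in the worst case and up to logarithms. We do not know whether the factor $K^2$ or the NC–SC bound is optimal. The hard instances are not smooth split models of small width, so the optimal exponent of $p$ in Corollary 1 also remains open.

## REFERENCES

A. Aho, J. Ullman, and M. Yannakakis. On notions of information transfer in VLSI circuits. *STOC*, 1983.

Anonymous. Local updates meet error feedback: Communication-efficient vertical minimax federated learning. Submitted to *ICLR*, 2027.

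A. Beznosikov et al. Exploring new frontiers in vertical federated learning: the role of saddle point reformulation. *J. Optim. Theory Appl.*, 209, 2026.

H. Brönnimann and M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 14, 1995.

A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056, 2019.

Z. Chen, L. Luo, and Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599, 2016.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

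B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

S. Lawphongpanich and D. Hearn. Simplicial decomposition of the asymmetric traffic assignment problem. *Transportation Research B*, 18, 1984.

T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

Y. Liu et al. FedBCD: A communication-efficient collaborative learning framework for distributed features. *IEEE Trans. Signal Process.*, 70, 2022.

R. Luo, A. Rodomanov, and S. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10, 1994.

Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103, 2005.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

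A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106, 1992.

J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 3, 1987.

P. Valdeira, J. Xavier, C. Soares, and Y. Chi. Communication-efficient vertical federated learning via compressed error feedback. *IEEE Trans. Signal Process.*, 73, 2025.

S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

## A COMPLETE PROOFS AND TECHNICAL DETAILS

### A.1 Common technical tools

Appendices A.1–A.3 use a normalized setting. The set $\mathcal Z$ is compact with diameter at most one. The operator $\mathcal T$ is 1-Lipschitz, has norm at most one, and is $\nu$-strongly monotone with $\nu\in(0,1]$. For a target $\varepsilon\in(0,1]$, set

$$\rho=\frac{\varepsilon}{2P},\qquad\eta=\frac{\nu\rho^2}{32P},\qquad\delta=\frac{\nu\eta^2}{100},$$

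and assume that the exchange is $\delta$-accurate on $\mathcal Z$.

For a nonempty compact convex $Z'\subseteq\mathcal Z$, define

$$\operatorname{Res}_{Z'}(z)=\max_{w\in Z'}\langle\mathcal T(z),z-w\rangle,\qquad\operatorname{Res}=\operatorname{Res}_{\mathcal Z}.$$

Since $\mathcal T$ is continuous, its variational inequality on $Z'$ has a solution, that is, a point of $Z'$ with residual zero.

**Lemma 1 (Cells).** *Suppose that the exchange at some point produces the views $(\tau_i)$. Then it produces the same views at every $z'\in\prod_iR_i(\tau_i)$. At each such point,*

$$\Big|\operatorname{Res}(z')-\sum_ir_i(z_i',\tau_i)\Big|\le\delta. \tag{5}$$

*Proof.* Induct along the schedule. If all earlier bits agree with the views, then so does the next bit, by the definition of the speaker's cell. Thus $(g_i(z_i',\tau_i))_i$ is the actual output at $z'$ and is within $\delta$ of $\mathcal T(z')$. Equation (5) follows because $\mathcal Z$ is a product set of diameter at most one. □

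**Lemma 2 (Separation).** *Let $z,w\in Z'$ satisfy $\operatorname{Res}_{Z'}(w)\le\theta$ and $\operatorname{Res}_{Z'}(z)\ge\theta+d$, where $d\ge0$. Then $\langle\mathcal T(z),w-z\rangle\le\theta-\nu d^2/4$.*

*Proof.* The residual is 2-Lipschitz, so $\|z-w\|\ge d/2$. Strong monotonicity gives $\langle\mathcal T(z),w-z\rangle\le\langle\mathcal T(w),w-z\rangle-\nu\|z-w\|^2$. □

### A.2 The restricted problem

**Lemma 3.** *Step 2 of Algorithm 1 can be carried out deterministically with $O(P^2C^2\log^2(C/\delta))$ bits.*

*Proof.* Write $S_i=(s_{ij})_j$. The lists have total length $N=4PC$. Let $\Lambda$ be the product of the corresponding probability simplices. Put $z_i(\lambda)=\sum_j\lambda_{ij}s_{ij}$ and $Z'=z(\Lambda)$.

The server maintains a polytope, initially $\Lambda$. In each iteration it rounds the centroid $\bar\lambda$ to a grid point $\lambda'\in\Lambda$ with $\|\lambda'-\bar\lambda\|_1\le\delta$, and sends each client its coordinates. The parties run the exchange at $z=z(\lambda')$ and compute

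$$\beta_{ij}=\langle g_i,s_{ij}-z_i\rangle\in[-2,2].$$

They stop if every $\beta_{ij}\ge-\eta$, which each party checks exactly. Otherwise they report values $\hat\beta_{ij}$ with error at most $\delta/P$, and the server intersects its polytope with $\{\lambda:\langle\hat\beta,\lambda-\bar\lambda\rangle\le0\}$. An iteration costs $O(N\log(N/\delta))$ bits.

Choose $\lambda^\circ$ such that $z^\circ=z(\lambda^\circ)$ has $\operatorname{Res}_{Z'}(z^\circ)=0$. If an iteration does not stop, replacing one block of $z$ by an offending $s_{ij}$ shows that $\operatorname{Res}_{Z'}(z)\ge\eta-\delta\ge\eta/2$. By Lemma 2,

$$\langle\mathcal T(z),z^\circ-z\rangle\le-\nu\eta^2/16 .$$

Let $\lambda\in\Lambda^\circ:=(1-\delta)\lambda^\circ+\delta\Lambda$, so that $\|z(\lambda)-z^\circ\|\le\delta$. The two roundings contribute at most $2\delta$ each, and hence

$$\langle\hat\beta,\lambda-\bar\lambda\rangle\le\langle g,z(\lambda)-z\rangle+4\delta\le\langle\mathcal T(z),z^\circ-z\rangle+6\delta<0 .$$

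So every cut is nontrivial and retains $\Lambda^\circ$, whose relative volume in $\Lambda$ is at least $\delta^N$. A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). There are therefore $O(N\log(1/\delta))$ iterations. Finally, $P\le1/\delta$ gives $\log(N/\delta)=O(\log(C/\delta))$. □

### A.3 The number of stages

**Proposition 1.** *Algorithm 1 stops within $9C$ stages and returns a point with $\operatorname{Res}\le\varepsilon$. It sends $O(P^2C^3\log^2(C/\delta))$ bits.*

*Proof.* **The lists exist.** Draw $2Pc_i$ candidates independently in proportion to their weights. A set of relative weight above $1/(2P)$ is missed with probability at most $e^{-c_i}$. There are at most $2^{c_i}$ sets $V_i(\tau)$, so some list meets all the heavy ones.

**The output is accurate.** If step 3 succeeds, (5) bounds the residual of the output by $P\rho+\delta\le\varepsilon$.

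**One tuple of candidates keeps gaining weight.** Let $z^\star$ have residual zero, let $(\tau_i^\star)$ be its views, and set $w_i^\star=w_i(\tau_i^\star)$. The choice of candidates and two uses of (5) give $\operatorname{Res}(w^\star)\le3\delta$.

Consider a stage with views $(\tau_i)$ in which step 3 fails. Some party has $r_i(\cdot,\tau_i)>\rho-\delta$ on its whole cell, and every other $r_j$ is nonnegative. Thus every $z'\in\prod_iR_i(\tau_i)$ has $\operatorname{Res}(z')\ge\rho-2\delta\ge3\delta+\rho/2$. By Lemmas 1 and 2, every such $z'$ satisfies

$$\sum_i\langle g_i(z_i',\tau_i),w_i^\star-z_i'\rangle\le4\delta-\frac{\nu\rho^2}{16}<-P\eta. \tag{6}$$

Suppose that $w_i^\star\notin V_i(\tau_i)$ for all $i$. By (2), each cell then contains a point at which the $i$-th term of (6) is at least $-\eta$. These points together contradict (6). So at least one $w_i^\star$ has its weight doubled.

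**The total weights grow slowly.** Since $z_i\in R_i(\tau_i)$, step 2 ensures that $S_i$ is disjoint from $V_i(\tau_i)$. By step 1, that set has relative weight at most $1/(2P)$. The product of the parties' total weights thus grows by a factor of at most $(1+1/(2P))^P\le e^{1/2}$ per stage. Initially it is at most $2^{2C}$.

After $k$ failed stages we have $2^k\le2^{2C}e^{k/2}$, so $k\le8C$. Step 3 costs $O(P)$ bits per stage, and Lemma 3 gives the total. □

### A.4 Proofs of Theorem 1 and Corollary 1

Consider a strongly monotone operator on a compact convex product set. Suppose that the diameter, the Lipschitz constant, the supremum norm, the inverse modulus and $1/\theta$ are all $\Gamma^{O(1)}$. After rescaling by public constants, Proposition 1 finds a point of residual at most $\theta$ with $O(K^2C^3\log^2(C\Gamma))$ bits. It requires an exchange of accuracy $\Gamma^{-O(1)}$. All exponents below are universal, and $a_0$ is chosen to exceed them.

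**SC–SC.** The saddle point satisfies $\|z^\star-z^0\|\le\|\mathcal T(z^0)\|/\mu\le\Gamma^2$. Find $z$ with residual at most $\theta$ on $\mathcal Z(\Gamma^2)$, and put $r=\|z-z^\star\|$. Then

$$\mu r^2\le\langle\mathcal T(z),z-z^\star\rangle\le\theta. \tag{7}$$

For every $w\in\mathcal Z$ we have $\langle\mathcal T(z^\star),z^\star-w\rangle\le0$, and so $\langle\mathcal T(z),z-w\rangle\le\theta+Lr(r+\|z-w\|)$. Therefore

$$\operatorname{Gap}(z)\le\sup_{w\in\mathcal Z}\Big\{\langle\mathcal T(z),z-w\rangle-\frac\mu2\|z-w\|^2\Big\}\le\theta+Lr^2+\frac{L^2r^2}{2\mu}\le3\kappa^2\theta .$$

Take $\theta=\epsilon/(3\kappa^2)$.

**C–C.** Add $\epsilon(z-z^0)/(2\Gamma^2)$ to $\mathcal T$, which each party can do locally. The new operator is strongly monotone, and residuals change by at most $\epsilon/2$. Solve to residual $\epsilon/2$ and use $\operatorname{Gap}\le\operatorname{Res}$.

**NC–SC.** The envelope $\Phi$ is $L(1+\kappa)$-smooth (Lin et al., 2020; Anonymous, 2027, Appendix A.4.1). Set

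$$T=\lceil16L\Delta/\epsilon\rceil,\qquad r^2=\epsilon/(128\kappa^2L^2).$$

The function $F(x,y)+L\|x-x^t\|^2$ is SC–SC and $3L$-smooth, and its added term is local. By (7), we can compute $x^{t+1}$ within distance $r$ of the minimizer of $\Theta_t(x)=\Phi(x)+L\|x-x^t\|^2$. Since $\Theta_t$ is $4\kappa L$-smooth,

$$\Theta_t(x^{t+1})\le\Phi(x^t)+2\kappa Lr^2,\qquad\|\nabla\Theta_t(x^{t+1})\|\le4\kappa Lr .$$

Summing the first inequality gives, for every $k\le T$,

$$\sum_{t<k}\|x^{t+1}-x^t\|^2\le\Delta/L+2k\kappa r^2 .$$

By induction, all iterates stay within $\Gamma^{O(1)}$ of $x^0$. Thus every subproblem, started at $z^0$, has parameters $\Gamma^{O(1)}$.

The parties report their squared displacements to accuracy $r^2/P$, and the server announces the $t$ with the smallest reported sum. For this index,

$$\|\nabla\Phi(x^{t+1})\|^2\le32\kappa^2L^2r^2+8L^2\Big(\frac{\Delta}{LT}+2\kappa r^2+2r^2\Big)\le\epsilon .$$

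There are $T$ subproblems, which proves Theorem 1. □

**Proof of Corollary 1.** The clients send their rounded values $h_i(z_i)$. The server evaluates $\nabla G$ there, keeps its own component, and returns the rounded component $\hat u_i$ to client $i$. That client forms $Dh_i(z_i)^\top\hat u_i+\nabla f_i(z_i)$. Every party then negates its $y$ coordinates.

Rounding errors of total norm $\theta$ in each direction cause an error $O(H^2\theta)$. Hence $O(\log(pH\Gamma))$ bits per coordinate give the required accuracy. □

### A.5 Geometry of the hard function

From here on, $n$ is sufficiently large. The maximizing $\lambda$ in (3) is the projection of $(\ell(y)/\gamma)_\ell$ onto the simplex, and $\nabla f=\sum_\ell\lambda_\ell\nabla\ell$. There are at most $2n^2$ pieces, each with gradient norm at most one. Hence $f$ is convex, $\|\nabla f\|\le1$, and $\nabla f$ is $2n^2/\gamma$-Lipschitz. Together with $\|y\|^2\le n+1$, this proves Theorem 2(i).

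Call a piece $\ell$ *dominated* at $y$ if $\ell(y)\le\ell'(y)-\gamma$ for some piece $\ell'$. If $\lambda_\ell>0$, optimality gives $\ell(y)-\gamma\lambda_\ell\ge\ell'(y)-\gamma\lambda_{\ell'}$ for every $\ell'$, so $\ell$ is not dominated. Deleting any dominated pieces therefore changes neither $f(y)$ nor $\nabla f(y)$.

**Lemma 4 (Locality).** *Let $m_k=y_{k,b_k}-\max_{j\ne b_k}y_{k,j}$.*

(a) *If $m_k\ge\alpha/2$, every $\phi_{k,j}$ is dominated.*

(b) *If $m_k\le0$, every $\psi_{k,j}$ is dominated.*

(c) *If $m_k<\alpha/2$, every piece of a level greater than $k$ is dominated.*

*Proof.* Note that $0\le\gamma o_{k,j}\le n^{-9}$ and $n^{-9}+\gamma\le\alpha^2/4$. Let $j'$ be a heaviest wrong child at level $k$, so that $\phi_{k,j'}\ge y_{k,j'}-k\alpha$.

In case (a), $\psi_{k,j}-\phi_{k,j}\ge\alpha^2/4-n^{-9}\ge\gamma$.

In case (b),

$$\psi_{k,j}=(1-\alpha)y_{k,j}+\alpha y_{k,b_k}-k\alpha-\alpha^2/4\le\phi_{k,j'}-\alpha^2/4 .$$

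In case (c), every flow appearing in a later piece is at most $y_{k,b_k}$. Such a piece is at most $y_{k,b_k}-(k+1)\alpha+n^{-9}$, which is at most $\phi_{k,j'}-\alpha/2+n^{-9}$. □

**The table.** An address is a triple $(v,j,u)$, where $v$ is a word of length at most $n-1$, $j\in[n]$, and $u\in\{0,\dots,n^{17}\}^n$. Its entry contains the length $l$ of the longest common prefix of $vj$ and $b$. With $k=\min(l,|v|)+1$, it also contains the following.

- If $l<|v|$: the offset $o_{k,v_k}$.
- If $l\ge|v|$: all pairs $(i,o_{k,i})$ with $i\ne b_k$ and $u_i+o_{k,i}\ge\max_{i'\ne b_k}(u_{i'}+o_{k,i'})-1$.

There are at most $n^{20n}\le2^s$ addresses, and at most $2^s$ possible entries.

**Lemma 5 (One entry per gradient).** *For every $y\in\mathcal Y$, there is an address, depending only on $y$, whose entry together with $y$ determines $f(y)$ and $\nabla f(y)$.*

*Proof.* Walk down from the root. While the depth is below $n-1$ and some child's flow exceeds that of each sibling by at least $\alpha/2$, move to that child. Let $v$ be the final node, let $j$ be its heaviest child with ties broken by index, and put $u_i=\lfloor y_{vi}/\gamma\rfloor$. Read the entry at $(v,j,u)$. It reveals $k$ and $b_1\cdots b_{k-1}$.

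At levels below $k$, the walk followed $b$. By Lemma 4(a), only the $\psi$ pieces matter there, and these are known.

If $k<n$, then at level $k$ the walk either took a wrong child or stopped because no child led by $\alpha/2$. In both cases $m_k<\alpha/2$, so Lemma 4(c) removes all later levels.

It remains to treat level $k$. If $l<|v|$, the wrong child $v_k$ leads by $\alpha/2$. The known piece $\phi_{k,v_k}$ dominates the other $\phi$ pieces, and Lemma 4(b) removes the $\psi$ pieces.

If $l\ge|v|$, an unlisted wrong child $i$ has $u_i+o_{k,i}\le u_{i'}+o_{k,i'}-2$ for some wrong child $i'$. So $\phi_{k,i}$ is dominated, and the remaining $\phi$ pieces are known. If $l=|v|+1$, then $b_k=j$ and the $\psi$ pieces are known. If $l=|v|$, a heaviest child is wrong and Lemma 4(b) removes them. □

This proves Theorem 2(ii). The owner of $y$ sends the address $a$ and the pointer $\iota_a$, using $25s$ bits, and receives the $s$ bits of $\sigma_a(\iota_a)$. The $x$-gradient is local.

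**Lemma 6 (Decoding).** *If $\operatorname{Gap}(x,y)\le n^{-3}$, then $y_b>1/2$.*

*Proof.* All pieces are nonpositive at the unit flow along $b$. So the minimum of $f+\frac\alpha2\|\cdot\|^2$ on $\mathcal Y$ is at most $n^{-3}$, and the gap bound gives $f(y)\le2n^{-3}$.

Since $f\ge\phi_{k,j}-\gamma/2$, every wrong child has $y_{k,j}\le2n^{-3}+n\alpha+\gamma/2\le4n^{-3}$. The total flow leaving the path is thus at most $4/n$. □

### A.6 Finding the path takes quadratically many entries

**Lemma 7.** *Let $b$ and all offsets be independent and uniform. An algorithm that reads at most $n^2/30$ entries outputs $b$ with probability at most $4/n+2^{-n}$.*

*Proof.* We may assume that the algorithm is deterministic.

**Few offsets are exposed at a time.** Say that a read with $l<|v|$ *exposes* $o_{k,v_k}$. For a read with $l\ge|v|$, let $\theta$ be the second largest of the $n$ scores $u_i+o_{k,i}$, counted with multiplicity and including $i=b_k$. This read exposes every offset whose score is at least $\theta-1$.

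The largest score of a wrong child is at least $\theta$. Hence the entry is determined by $l$, the exposed indices and offsets, and which exposed index, if any, equals $b_k$.

Fix $b$, and condition on the sets and values exposed so far. This fixes the next address. It constrains each unexposed offset only by a separate upper bound, because each past threshold is determined by exposed values. The unexposed offsets are therefore independent, and each is uniform on an initial segment of $[n^8]$.

If a read exposes three or more new offsets, one of them has a score within $1$ of another score. For a given unexposed $i$ and a given $i'\ne i$, the conditional probability that their scores are this close and $o_{k,i}>n^5$ is at most $3n^{-5}$. Summing over at most $n^2$ pairs and $n^2$ reads gives $3/n$. The probability that any offset is at most $n^5$ is at most $1/n$. So, except with probability $4/n$, every read exposes at most two new offsets.

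**Reduction to prefix queries.** A *prefix query* submits a leaf and receives the length of its longest common prefix with $b$. Consider a simulator that draws the offsets itself. For each read, it obtains $l$ from one prefix query. If $l<|v|$, the exposed index is already known to be wrong. Otherwise, the simulator uses one more query for each newly exposed index to test whether it equals $b_k$. Previously exposed indices have already been classified.

The simulator aborts if more than two new offsets are exposed at once. It thus makes at most $Q=\lfloor n^2/10\rfloor$ queries, and we pad it to make exactly $Q$.

**Counting.** Fix the offsets. The answers to the prefix queries are determined by their running maxima. Indeed, an answer either sets a new record, or is at most the current record and can be computed from the prefix of $b$ already found.

There are $\binom{Q+n}{n}$ nondecreasing sequences of length $Q$ in $\{0,\dots,n\}$, and each yields one output. The simulator therefore succeeds with probability at most

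$$\binom{Q+n}{n}n^{-n}\le\Big(\frac{e(Q+n)}{n^2}\Big)^n\le2^{-n}.\qquad\square$$

### A.7 From table entries to bits

**Lemma 8 (Lifting with long entries).** *Let $s\ge10$ and $M=2^{24s}$, and consider tables with $A\le2^s$ entries in $\{0,1\}^s$. Fix a deterministic protocol between the pointer holder and the array holder that sends at most $B\le2^s$ bits. There is a randomized algorithm that, for every table $t$, reads at most $5B/s$ entries and outputs a transcript. Its law is within total variation $1/10$ of the protocol's transcript on a uniformly random encoding of $t$.*

*Proof.* A *state* consists of a set $X$ of pointer vectors, a set $Y$ of array tuples, and a set $I$ of addresses. The pointers on $I$ are constant over $X$, and (4) holds on $I$ throughout $X\times Y$. We also require *density*:

$$\Pr_{\iota\in X}[\iota_J=u]\le M^{-|J|/2}\quad\text{for every }J\text{ disjoint from }I\text{ and every }u. \tag{8}$$

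Initially $X$ and $Y$ are unrestricted and $I=\emptyset$.

**Step 1: updating the state.** When the array holder sends a bit, restrict $Y$ to the inputs that send that bit. When the pointer holder sends a bit, restrict $X$ in the same way to a set $X'$, and partition $X'$ as follows.

Let $X^{\ge j}$ be the part of $X'$ not yet assigned. Choose an inclusion-maximal set $I_j$, disjoint from $I$ and possibly empty, on which some value has probability at least $M^{-|I_j|/2}$ in $X^{\ge j}$. Let $X^j$ be the elements of $X^{\ge j}$ with that value. By maximality, $X^j$ satisfies (8) outside $I\cup I_j$.

The state moves to one part $X^j$, adds $I_j$ to $I$, and restricts $Y$ by (4) on $I_j$. Only this last operation reads entries of $t$.

In the *real process*, bits and parts are dictated by a uniform encoding $(\iota,\sigma)$ of $t$. Given the history, this encoding is uniform among the encodings in $X\times Y$. In the *simulated process*, each bit and each part is chosen with probability proportional to the size of the corresponding subset. The simulation halts if $Y$ becomes empty.

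**Step 2: the simulation reads few entries.** The quantity $D=24s(A-|I|)-\log_2|X|$ is nonnegative and starts at zero. Choosing a bit of the pointer holder increases it by at most one in expectation. Choosing part $j$ changes it by at most

$$\log_2\frac{|X'|}{|X^{\ge j}|}-12s|I_j| .$$

The expectation of the logarithm is at most $\int_0^1\log_2(1/u)\,du<3/2$. Hence $12s\,\mathbb E|I|\le5B/2$ at the end. By Markov's inequality, $|I|$ exceeds $5B/s$ with probability at most $1/24$. We abort the simulation before that happens.

**Step 3: unread entries are nearly uniform.** Put $q=2^{3s}$ and $\zeta=2^{-2s}$. Let $Y'\subseteq Y$ contain at least a $2^{-q}$ fraction of all array tuples, and define

$$\xi_{Y'}(\iota)=2^{s(A-|I|)}\Pr_{\sigma\in Y'}\big[\sigma_a(\iota_a)=t_a\text{ for all }a\notin I\big].$$

We claim that

$$\mathbb E_{\iota\in X}\,|\xi_{Y'}(\iota)-1|\le\zeta. \tag{9}$$

By Fourier expansion, the left side is at most the sum of

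$$\mathbb E_{\iota\in X}\Big|\mathbb E_{\sigma\in Y'}\prod_{a\in J}(-1)^{\langle\chi_a,\sigma_a(\iota_a)\rangle}\Big|$$

over all nonempty $J$ disjoint from $I$ and all choices of nonzero $\chi_a\in\{0,1\}^s$ for $a\in J$. For suitable signs, such a term equals $\mathbb E_{\sigma\in Y'}\Pi(\sigma)$, where

$$\Pi(\sigma)=\sum_{u\in[M]^J}\pm\Pr_{\iota\in X}[\iota_J=u]\prod_{a\in J}(-1)^{\langle\chi_a,\sigma_a(u_a)\rangle}.$$

For unrestricted uniform $\sigma$, this is a multilinear polynomial of degree $|J|$ in independent uniform signs. By (8), $\|\Pi\|_2\le M^{-|J|/4}$.

Hypercontractivity states that $\|\Pi\|_q\le(q-1)^{\deg\Pi/2}\|\Pi\|_2$ for such polynomials and $q\ge2$ (O'Donnell, 2014, Theorem 9.21). With Hölder's inequality, it gives

$$\mathbb E_{\sigma\in Y'}\Pi\le2\|\Pi\|_q\le2\big(q^{1/2}M^{-1/4}\big)^{|J|}=2\cdot2^{-4.5s|J|}.$$

There are at most $2^{2sk}$ terms with $|J|=k$. Their total is at most $2\sum_{k\ge1}2^{-2.5sk}\le\zeta$, which proves (9).

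**Step 4: coupling the processes.** Call $Y$ *large* if it contains at least a $2^{1-q}$ fraction of all array tuples. Suppose that the two processes have the same history and that $Y$ is large.

The real conditional law of $\iota$ is proportional to $\xi_Y$ on $X$. By (9), it is within total variation $3\zeta$ of uniform. The same bound therefore holds for a move of the pointer holder.

For a move of the array holder, let $Y'$ be the larger of the two subsets into which its bit splits $Y$. Its real probability is

$$\frac{|Y'|}{|Y|}\cdot\frac{\mathbb E\,\xi_{Y'}}{\mathbb E\,\xi_Y}.$$

By (9), this is within $3\zeta$ of its simulated probability.

Finally, $Y$ almost always stays large in the real process. For fixed $\iota$, the state is determined by the transcript so far, so there are at most $2^{B+1}$ possible states. Given $\iota$, the tuple $\sigma$ is uniform on a $2^{-sA}$ fraction of all array tuples. The probability of reaching a state in which $Y$ is not large is thus at most

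$$2^{B+1}\cdot2^{sA}\cdot2^{1-q}\le2^{-10}.$$

The total variation distance is at most $3B\zeta+2^{-10}+1/24<1/10$. □

### A.8 Proof of Theorem 2

Parts (i) and (ii) were proved in Appendix A.5. For part (iii), take a protocol with worst-case cost $B_0$. Append a message of at most $s$ bits in which the owner of $y$ names the heaviest leaf of its output. By Lemma 6, the transcript now names $b$ with probability at least $2/3$.

Put $B=B_0+s$. If $B>2^s$, there is nothing to prove. Otherwise, draw $b$ and the offsets uniformly, and then draw a uniform encoding of their table. Fix the protocol's coins so that its success probability under this distribution is at least $2/3$.

Lemma 8 gives an algorithm that reads at most $5B/s$ entries and finds $b$ with probability at least $2/3-1/10>1/2$. By Lemma 7, $5B/s>n^2/30$. Therefore

$$B_0>s\Big(\frac{n^2}{150}-1\Big)=\Omega(n^3\log n).$$

Since $C=26s=\Theta(n\log n)$, this is $\Omega(C^3/\log^2C)$. □
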